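# A Short Proof of the Risk Bound for Least Squares Rank Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-response regression, a rank constraint allows the responses to share a few directions. Xiang, Zhu, Shen and Ye stated that least squares at the true rank reproduces the oracle estimator, and bounded its risk by the leading singular values of the noise. We give a short, self-contained proof of this theorem from Ky Fan's maximum principle and an identity between two projections. Only second moments of the noise are needed. The proof attains the stated prediction constant, which neither the original argument nor the sharp deterministic bound of Luo, Han and Zhang delivers. Small examples show where the printed statement needs correction.

**Keywords:** Rank minimization, reduced-rank regression, risk bound

## 1. INTRODUCTION

Low-rank coefficient matrices have a long history in multivariate analysis [1, 8]. The model studied here is

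$$Z=A\Theta^0+e, \tag{1}$$

where $A\in\mathbb R^{n\times p}$ is a fixed design of rank $m$, and $\Theta^0\in\mathbb R^{p\times k}$ has rank $r\ge1$. The entries of $e$ are uncorrelated, with mean zero and variance $\sigma^2>0$. The estimator is a solution of

$$\min_\Theta\ \|A\Theta-Z\|^2\quad\text{s.t.}\quad \operatorname{rank}(\Theta)\le s. \tag{2}$$

The main theoretical result of Xiang et al. [13, Theorem 4] concerns $s=r$. Its substance is the inequality

$$\mathbb E\|A(\hat\Theta^r-\Theta^0)\|^2\le 4\,\mathbb E S_r(e^\star), \tag{3}$$

where $e^\star$ is the noise within the column space of $A$, and $S_r$ is the sum of the $r$ largest squared singular values.

Earlier work takes two routes to such bounds. The first compares the objective at the estimator and at the truth, then controls a cross term by a trace inequality [2, 13]. In [13], that inequality is applied with rank $r$ to a difference whose rank can be $2r$. With the correct rank, the argument gives $4S_{2r}\le 8S_r$.

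The second route, due to Luo, Han and Zhang [9], is the closest to ours. They split the error along the estimated singular subspace and obtain the deterministic bound $5S_r$. Their proof covers all Schatten norms. It uses von Neumann's theory of unitarily invariant norms, a duality formula for truncated norms, and Mirsky's approximation theorem. They also show that 5 is sharp, so no deterministic bound by a multiple of $S_r$ can yield (3). We know of no earlier complete proof of (3).

We keep the splitting of [9] and replace those three tools by one elementary inequality, which also proves the closed form of the estimator. The new step is to apply it to the matrix $PQP+QP^\perp Q$, built from the estimated and true row spaces. This isolates an $r\times r$ block of the noise, and (3) follows by counting dimensions. Block decompositions of the noise are familiar in perturbation theory; see, for instance, [3].

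Section 2 describes the estimator and Section 3 states the main theorem. Section 4 contains all the proofs. Section 5 justifies the corrections to [13], and Section 6 concludes.

**Notation:** The recurring symbols are listed in Table 1. All projections are orthogonal.

*Table 1: Symbols*

| Symbol | Meaning |
|---|---|
| $\Vert X\Vert$ | Frobenius norm of $X$ |
| $S_s(X)$ | Sum of the $s$ largest squared singular values of $X$ |
| $\mathcal P_s(X)$ | The $s$ leading terms of a singular value decomposition (SVD) of $X$, with ties broken by any measurable rule |
| $P^\perp$ | $I-P$, for a projection $P$ |
| $M\preceq N$ | $N-M$ is positive semidefinite |

## 2. CLOSED-FORM SOLUTION

Let $A=UDV^T$ be a compact SVD, so that $D$ is an invertible $m\times m$ matrix. Put

$$W=U^TZ,\qquad \hat\Theta^s=VD^{-1}\mathcal P_s(W). \tag{4}$$

This is the estimator of [13].

**THEOREM 1.** *For $1\le s\le\min(m,k)$, the matrix $\hat\Theta^s$ is a global minimizer of (2).*

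The result is known [7, 12, 13], and the case $A=I$ is the Eckart–Young theorem [5]. Equivalent formulas are compared in [11]. We include a proof so that nothing below depends on it as a citation.

## 3. STATISTICAL PROPERTIES

As in [13], an *oracle estimator* $\hat\Theta^0$ is a minimizer of $\|A\Theta-Z\|^2$ over matrices of rank exactly $r$. Prediction is assessed by the Kullback–Leibler loss

$$K(\Theta,\Theta^0)=\frac{\|A(\Theta-\Theta^0)\|^2}{2\sigma^2n}.$$

Write $e^\star=U^Te$ and $\mu=\mathbb ES_r(e^\star)$. Let $\sigma_{\min}$ be the least nonzero singular value of $n^{-1/2}A$.

**THEOREM 2.** *Assume (1) and $r\le m$.*

*(i) If $\operatorname{rank}(W)\ge r$, then $\hat\Theta^r$ is an oracle estimator, and in particular has the true rank. Otherwise, any oracle estimator that exists has the same fitted values as $\hat\Theta^r$.*

*(ii) The prediction risk satisfies*

$$\mathbb EK(\hat\Theta^r,\Theta^0)\ \begin{cases}=\dfrac{rk}{2n}&\text{if } r=m,\\[2mm] \le\dfrac{2\mu}{\sigma^2n}&\text{if } r<m.\end{cases}$$

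*(iii) When $m=p$, the estimation risk satisfies*

$$\mathbb E\|\hat\Theta^r-\Theta^0\|^2\ \begin{cases}=\sigma^2k\operatorname{Tr}(D^{-2})\le\dfrac{\sigma^2rk}{\sigma_{\min}^2n}&\text{if } r=m,\\[2mm] \le\dfrac{4\mu}{\sigma_{\min}^2n}&\text{if } r<m.\end{cases}$$

**Remark 1.** This is Theorem 4 of [13], with the following necessary corrections.

- The printed identity $\hat\Theta^{r}=\Theta^0$ refers, as the surrounding text shows, to the oracle $\hat\Theta^0$. Part (i) also allows for ties and for degenerate $W$.
- The printed formulas are normalized as if $\sigma=1$. We restore $\sigma^2$.
- The first bound in (iii) is printed as an equality. Equality holds only when all singular values of $A$ coincide.
- The second bound in (iii) is printed without the factor 4, although the proof in [13] ends with it. Without that factor the bound is false (Section 5.2).

## 4. PROOF OF THEOREMS

Two lemmas prepare the proofs. The first is Ky Fan's maximum principle [6], in the form used by Overton and Womersley [10].

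**LEMMA 1.** *If $0\preceq M\preceq I$ and $\operatorname{Tr}M=s$ is a positive integer, then $\operatorname{Tr}(XMX^T)\le S_s(X)$.*

PROOF. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X^TX$, with orthonormal eigenvectors $v_j$. The weights $w_j=v_j^TMv_j$ lie in $[0,1]$ and sum to $s$. Hence

$$\operatorname{Tr}(XMX^T)=s\lambda_s+\sum_j(\lambda_j-\lambda_s)w_j\le s\lambda_s+\sum_{j\le s}(\lambda_j-\lambda_s)=S_s(X).\qquad\square$$

Applying this to $X$ and to $X^T$ shows that, for projections $R$ and $L$ of rank $s$,

$$\|XR\|^2\le S_s(X),\qquad \|LX\|^2\le S_s(X). \tag{5}$$

**LEMMA 2.** *Let $W=B+E$, where $B=\Pi BQ$ for projections $\Pi,Q$ of rank $r$. Let $L$ and $P$ project onto the $r$ leading left and right singular vectors of $W$, so that $\mathcal P_r(W)=LW=WP$. Then*

$$\|\mathcal P_r(W)-B\|^2\le\|EP\|^2+\big(\|\Pi EQ\|+\|LEQ^\perp\|\big)^2. \tag{6}$$

PROOF. The two terms in $WP-B=EP-BP^\perp$ are orthogonal, so

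$$\|WP-B\|^2=\|EP\|^2+\|BP^\perp\|^2.$$

Since $B=\Pi WQ-\Pi EQ$ and projections do not increase the norm,

$$\|BP^\perp\|\le\|\Pi EQ\|+\|WQP^\perp\|.$$

It remains to show that $\|WQP^\perp\|\le\|LEQ^\perp\|$. Set $M=PQP+QP^\perp Q$. Expanding the products gives

$$I-M=P^\perp Q^\perp P^\perp+Q^\perp PQ^\perp. \tag{7}$$

Thus $0\preceq M\preceq I$, and $\operatorname{Tr}M=\operatorname{Tr}(PQ)+\operatorname{Tr}(P^\perp Q)=r$. By Lemma 1,

$$\|WPQ\|^2+\|WQP^\perp\|^2=\operatorname{Tr}(WMW^T)\le\|WP\|^2=\|WPQ\|^2+\|WPQ^\perp\|^2.$$

Cancel $\|WPQ\|^2$. Finally, $WPQ^\perp=LWQ^\perp=LEQ^\perp$ because $BQ^\perp=0$. $\square$

Identity (7) is a form of the classical relation $(P-Q)^2+(I-P-Q)^2=I$ for two projections; see Davis [4].

### 4.1 Proof of Theorem 1

Given a feasible $\Theta$, choose a projection $R$ of rank $s$ with $\Theta R^\perp=0$. Multiplying $DV^T\Theta-W$ on the right by $R^\perp$, and then using (5), gives

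$$\begin{aligned}\|A\Theta-Z\|^2&=\|Z\|^2-\|W\|^2+\|DV^T\Theta-W\|^2\\&\ge\|Z\|^2-\|W\|^2+\|WR^\perp\|^2\\&=\|Z\|^2-\|WR\|^2\ \ge\ \|Z\|^2-S_s(W).\end{aligned}$$

The feasible matrix $\hat\Theta^s$ attains this value, since $DV^T\hat\Theta^s=\mathcal P_s(W)$. $\square$

### 4.2 Proof of Theorem 2

*The oracle.* If $\operatorname{rank}(W)\ge r$, then $\hat\Theta^r$ has rank $r$, and Theorem 1 makes it an oracle estimator. Otherwise $A\hat\Theta^r=UU^TZ$ is the unique unconstrained least squares fit. Matrices of rank $r$ are dense among those of rank at most $r$. Any oracle estimator therefore attains the same residual norm, and hence the same fit. This proves (i).

*Reduction.* Put $B=DV^T\Theta^0$, so that $W=B+e^\star$, and let $\Delta=\mathcal P_r(W)-B$. By (4),

$$A(\hat\Theta^r-\Theta^0)=U\Delta,\qquad\text{and}\qquad \hat\Theta^r-\Theta^0=VD^{-1}\Delta\ \text{ if } m=p. \tag{8}$$

The least diagonal entry of $D^2$ is $n\sigma_{\min}^2$. Since $U^TU=I$, the entries of $e^\star$ are again centered and uncorrelated, with variance $\sigma^2$.

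If $r=m$, then $\Delta=e^\star$, and (8) gives the first cases of (ii) and (iii). The second cases follow from (8) once we show that $\mathbb E\|\Delta\|^2\le4\mu$.

*Counting dimensions.* For nonrandom projections $F$ and $G$,

$$\mathbb E\|Fe^\star G\|^2=\sigma^2\operatorname{rank}(F)\operatorname{rank}(G). \tag{9}$$

As $\operatorname{rank}(B)\le r\le\min(m,k)$, there are nonrandom projections $\Pi,Q$ of rank $r$ with $B=\Pi BQ$. Take $L,P$ as in Lemma 2, and set $x=\max(m,k)/r\ge1$. By (5) and (9),

$$\mu\ge\max\big(\mathbb E\|\Pi e^\star\|^2,\ \mathbb E\|e^\star Q\|^2\big)=\sigma^2r^2x.$$

The same two facts bound the three terms in (6):

$$\begin{aligned}\mathbb E\|e^\star P\|^2&\le\mu,\\ \mathbb E\|\Pi e^\star Q\|^2&=\sigma^2r^2\le\mu/x,\\ \mathbb E\|Le^\star Q^\perp\|^2&\le\min\{\mu,\ \sigma^2m(k-r)\}\le\mu\min\{1,\ x-1\}.\end{aligned}$$

In the last line we dropped either $Q^\perp$ or $L$, and used $m(k-r)\le r^2x(x-1)$. Lemma 2 and $(a+b)^2\le2a^2+2b^2$ now give

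$$\mathbb E\|\Delta\|^2\le\mu+2\mu\Big(\frac1x+\min\{1,x-1\}\Big).$$

The expression in parentheses increases on $[1,2]$ and decreases afterwards, so its maximum is $3/2$. Therefore $\mathbb E\|\Delta\|^2\le4\mu$. $\square$

**Remark 2.** By (5), each of the three norms on the right of (6) is at most $S_r(E)^{1/2}$. Lemma 2 thus also gives the sharp deterministic bound $\|\mathcal P_r(W)-B\|^2\le5S_r(E)$, which is the Frobenius case of [9, Theorem 1].

## 5. EXAMPLES

These examples support the statements made about [13]. They play no part in the proofs.

### 5.1 The deterministic bound

Following the construction in [9, Theorem 3], take $A=I_2$, $\Theta^0=\operatorname{diag}(1.9,0)$ and the realization $e=\operatorname{diag}(-1,1)$. Then $\hat\Theta^1=\operatorname{diag}(0,1)$ has squared error $4.61$, whereas $4S_1(e)=4$. So inequality (14) of [13] fails, and the expectation in (3) is essential.

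### 5.2 The printed constants

Take $A=I_2$ and $\Theta^0=\operatorname{diag}(1,0)$, and let the entries of $e$ be independent uniform signs. Then $\sigma=1$ and $n\sigma_{\min}^2=1$. The columns of $e$ are parallel or orthogonal with equal probability, so $\mu=(4+2)/2=3$. The printed estimation bound would make the risk at most 3.

Changing the sign of the second row or second column of $Z$ preserves the loss. We may therefore take

$$Z=\begin{pmatrix}y&1\\1&d\end{pmatrix},\qquad (y,d)\text{ uniform on }\{0,2\}\times\{1,-1\}.$$

Let $\lambda,\lambda'$ be the eigenvalues of $Z$, with $|\lambda|>|\lambda'|$. Then $\hat\Theta^1=\lambda(Z-\lambda'I)/(\lambda-\lambda')$, and

$$\|\hat\Theta^1-\Theta^0\|^2=\lambda^2+1-\frac{2\lambda(\lambda-d)}{\lambda-\lambda'}.$$

*Table 2: The four equally likely losses*

| $(y,d)$ | $\lambda$ | Loss, to three decimals |
|---|---|---|
| $(0,1)$ | $(1+\sqrt5)/2$ | 2.724 |
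| $(0,-1)$ | $-(1+\sqrt5)/2$ | 4.512 |
| $(2,1)$ | $(3+\sqrt5)/2$ | 4.065 |
| $(2,-1)$ | $(1+\sqrt{13})/2$ | 2.084 |

By Table 2 the risk exceeds $3.3$. Hence the factor 4 in (iii) cannot be replaced by 1.

Multiplying $\Theta^0$ and $e$ by $c>0$ leaves $\mathbb EK$ unchanged and multiplies $\mu$ by $c^2$. Letting $c\to0$ shows that $\sigma^2$ is needed in (ii).

Lastly, take $A=\operatorname{diag}(1,2)$, $\Theta^0=I_2$ and $\sigma=1$. The estimation risk is $5/2$, while the printed equality gives 4.

## 6. CONCLUSION

The closed form of the rank-constrained estimator and its risk bounds both follow from Ky Fan's principle. A single application to $PQP+QP^\perp Q$ bounds the error by three projections of the noise. Bounding these for each realization gives the constant 5 of Luo et al. Taking their expectations gives the constant 4 stated by Xiang et al.
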